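# Estimating all coherent distortion risk measures at once from censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner and Zähle (2010) estimate a distortion risk measure of an integrable claim $X=\tilde X/C$ from a sample of $\tilde X$, where the factor $C$ is independent of $\tilde X$ and has a known law. We ask when the relative error of their estimator obeys a central limit theorem uniformly over all coherent distortion risk measures that are finite at $X$. For i.i.d. data whose support is an interval, we give a necessary and sufficient condition, with no regularity assumption on $C$. The outcome is governed by an index $\delta\in[1,\infty]$ of the law of $C$. If $\delta<\infty$, a moment of order $2\delta$ of the data is necessary and any higher moment is sufficient. For beta distributed factors the order $2\delta$ is exact. If $\delta=\infty$, as for uncensored data, the data must be bounded, and an integral test at their endpoint is sufficient. This test is also necessary for uncensored data, or under a doubling condition. Thus censoring can produce a uniform limit theorem which fails without it.

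*AMS subject classifications:* 60F17, 62G20, 62G30, 62G32

*Keywords:* Censoring; Distortion risk measure; Dominated variation; Quasi-Hadamard derivative; Uniform central limit theorem

## 1. Introduction

This article is concerned with the distortion risk measure

$$\rho_g(F)=\int_{-\infty}^0 g(F(t))\,dt$$

of a nonpositive random variable $X$ with distribution function (df) $F$, in the censoring model of Beutner and Zähle [3, Section 3.2]. The claim is $X=\tilde X/C$, where $C\in(0,1]$ is independent of $\tilde X$ and has a known df $H$. One observes $n$ copies of $\tilde X$, with df $\tilde F$ and empirical df $\tilde F_n$, and estimates $F$ by $F_n(t):=\int\tilde F_n(tz)\,dH(z)$. The case $C\equiv1$ is that of uncensored data. The model differs from Vardi's [19], in which $C$ is independent of $X$.

Theorem 3.7 of [3] gives asymptotic normality of $\rho_g(F_n)$ for one fixed $g$. It assumes, among other things, that $g'$ is bounded and that $X$ has more than two moments. It is natural to ask whether one sample can serve all distortion functions at once. Let $\mathcal G$ be the set of all concave df $g$ on $[0,1]$ with $g(0)=0$ and $\rho_g(F)<\infty$. The risks $\rho_g(F)$ need not be bounded on $\mathcal G$, so we consider the relative errors

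$$\Delta_n(g):=\frac{\rho_g(F_n)}{\rho_g(F)}-1,\qquad D_n:=\sup_{g\in\mathcal G}|\Delta_n(g)|.$$

We say that the *uniform central limit theorem (UCLT)* holds if $\sqrt n\,\Delta_n$ converges in distribution in $\ell^\infty(\mathcal G)$ to a tight limit, in the sense of [18].

This is a strong requirement. The set $\mathcal G$ contains $g_\alpha(x):=(x/\alpha)\wedge1$, which gives the Average Value-at-Risk $\mathrm{AVaR}_\alpha$, even for levels $\alpha$ far below $1/n$. Moreover, $D_n$ bounds the relative error of every coherent risk measure with a Kusuoka representation $\sup_{g\in\mathcal G'}\rho_g$, $\mathcal G'\subset\mathcal G$, that is finite at $F$. For unbounded uncensored claims one always has $D_n\ge1$.

Censoring can change this. If $C$ is beta distributed with first parameter $a>1$, and the data are i.i.d. with interval support, we show that

$$\text{the UCLT holds}\iff \mathbb E|\tilde X|^{2a}<\infty. \tag{1}$$

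This includes $a\le2$, where $X$ has infinite variance. The heuristic reason is Breiman's lemma [5]. The tail of $X$ is asymptotically the known tail of $1/C$ times a moment of $\tilde X$, and a moment can be estimated at the rate $\sqrt n$. The same idea underlies conditional Monte Carlo estimators with bounded relative error [1]; see [10] for importance sampling of risk measures.

Earlier results do not settle the question. Zähle [20] treats almost sure rates for a fixed $g$ in the present model, and Krätschmer et al. [11] treat a fixed coherent risk measure. For uncensored data, uniformity in the level goes back to Goldie [9]. Beare and Kaji [2] recently proved that $\sqrt n\,\alpha(\mathrm{AVaR}_\alpha(F_n)-\mathrm{AVaR}_\alpha(F))$ converges weakly in the sup-norm if and only if the variance is finite and the quantile function is continuous. There the factor $\alpha$ suppresses the extreme levels. Weights play a similar role for mean residual life processes [7].

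In Section 2 we introduce the index $\delta$ of $H$. For data with interval support, we prove that the whole family of risk measures is quasi-Hadamard differentiable when $\delta<\infty$, and we characterize the UCLT for every $H$ (Theorem 2.6). In Section 3 we turn the characterization into moment conditions and an integral test, and we treat dependent data. These explicit conditions are exact under the additional assumptions stated there. Section 4 shows that the dichotomy between $\delta<\infty$ and $\delta=\infty$ concerns all estimators. We do not treat nonconcave $g$.

## 2. Quasi-Hadamard differentiability, and the uniform central limit theorem

Put $Y:=-\tilde X$ and $Z:=1/C$. Throughout we assume $0<\mathbb EY<\infty$ and $\mathbb EZ<\infty$. Let $\mu$ be the law of $Y$ and $b\le\infty$ its right endpoint. If $b<\infty$, put $\omega(x):=\mu[(1-x)b,b]$. Most results use the assumption

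**(I)** the support of $\mu$ is an interval with more than one point.

Except in Section 3.3, the observations $Y_1,\dots,Y_n$ are i.i.d. Their maximum is $Y_{n:n}$, their empirical law is $\mu_n$, and $\mathbb G_n:=\sqrt n(\mu_n-\mu)$. We write $\mathbb G$ for the $\mu$-Brownian bridge, $\nu f:=\int f\,d\nu$, and $\|\nu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\nu f|$. The constant $K$ may change from line to line.

For $t,y\ge0$ let

$$\ell_t(y):=\mathbb E(yZ-t)^+=\int_t^\infty\mathbb P(yZ>r)\,dr,\qquad\Lambda(t):=\ell_t(1).$$

The function $\ell_t$ is convex and nondecreasing, and $\ell_t(y)=y\Lambda(t/y)$ for $y>0$.

**Definition 2.1** (*Index of $H$*). A number $p$ is *admissible* if, for some $K$,

$$\Lambda(t)\le Ky^{p-1}\Lambda(yt)\qquad\text{for all }t\ge0,\ y\ge1. \tag{2}$$

The index $\delta\in[1,\infty]$ is the infimum of the admissible numbers, with $\inf\emptyset=\infty$.

Up to sign, $\delta-1$ is a Matuszewska index of $\Lambda$ [4, Chapter 2]. By iteration, $\delta<\infty$ if and only if $\Lambda(\cdot)\le K\Lambda(r\,\cdot)$ for some $r>1$, that is, if $\Lambda$ is of dominated variation. If $Z$ has all moments, then $\delta=\infty$.

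For a law $\nu$ on $[0,\infty)$ with finite mean, set

$$S_\nu(t):=\int\mathbb P(yZ>t)\,\nu(dy),\quad\pi_\nu(t):=\nu\ell_t,\quad A_\nu(\alpha):=\int_0^\infty S_\nu(t)\wedge\alpha\,dt.$$

We drop the subscript when $\nu=\mu$, so that $A(\alpha)=\alpha\,\mathrm{AVaR}_\alpha(F)$. We use the well known duality (cf. [14])

$$A_\nu(\alpha)=\min_{t\ge0}\{\alpha t+\pi_\nu(t)\},\qquad\pi_\nu(t)=\max_{0\le\alpha\le1}\{A_\nu(\alpha)-\alpha t\}. \tag{3}$$

For $\alpha\in(0,1]$ the minimum is attained at $\min\{t\ge0:S_\nu(t)\le\alpha\}$. For $\nu=\mu$ we call this point $t_\alpha$.

Every $g\in\mathcal G$ is a mixture $\int g_\alpha\,m_g(d\alpha)$ for a probability measure $m_g$ on $(0,1]$ [8, Section 4.6]. Hence $w_g(d\alpha):=A(\alpha)m_g(d\alpha)/(\alpha\rho_g(F))$ is a probability measure, and

$$\mathcal R(\nu)(g):=\frac1{\rho_g(F)}\int_0^\infty g(S_\nu(t))\,dt=\int\frac{A_\nu(\alpha)}{A(\alpha)}\,w_g(d\alpha).$$

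Note that $\Delta_n=\mathcal R(\mu_n)-1$. The influence functions will be, up to centering,

$$\psi_\alpha:=\ell_{t_\alpha}/A(\alpha),\qquad\psi_g:=\int\psi_\alpha\,w_g(d\alpha).$$

Integration against $(w_g)_{g\in\mathcal G}$ is a linear isometry from the bounded Borel functions on $(0,1]$ into $\ell^\infty(\mathcal G)$. So it always suffices to consider the functions $g_\alpha$.

Finally, let

$$e(t):=\mathbb E[YZ;YZ>t]=tS(t)+\pi(t)=A(S(t)),$$

$$k_t:=\ell_t/e(t),\qquad\mathcal K:=\{k_t:t\ge0\}.$$

If $e(t)=0$, then $\ell_t$ vanishes on $[0,b]$ and we set $k_t:=0$. We have $\mu k_t\le1$, and $\psi_\alpha$ is a multiple of $k_{t_\alpha}$ by a factor in $[0,1]$. The left derivative of $\ell_t$ at $y>0$ is $\mathbb E[Z;yZ>t]$, and $e(t)\ge y\,\mu[y,\infty)\,\mathbb E[Z;yZ>t]$. Therefore, if $\mu[y,\infty)>0$,

$$k_t\text{ is Lipschitz on }[0,y]\text{ with constant }1/(y\,\mu[y,\infty)). \tag{4}$$

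We bound the remainder

$$r_\nu(\alpha):=1+(\nu-\mu)\psi_\alpha-A_\nu(\alpha)/A(\alpha)$$

by comparing minimizers, as is usual for optimal values [16]. Suppose that

$$\alpha t+\pi_\nu(t)\le A_\nu(\alpha)+\eta A(\alpha), \tag{5}$$

and put

$$f_{\alpha,t}:=\frac{\ell_t-\ell_{t_\alpha}}{A(\alpha)},\qquad d_{\alpha,t}:=\frac{\alpha t+\pi(t)}{A(\alpha)}-1\ge0.$$

Inserting $t_\alpha$ in (3) gives $r_\nu(\alpha)\ge0$. Dividing (5) by $A(\alpha)$ gives

$$r_\nu(\alpha)+d_{\alpha,t}\le\eta+|(\nu-\mu)f_{\alpha,t}|. \tag{6}$$

Let $\mathcal F(M,d)$ be the class of all $f_{\alpha,t}$ with $e(t)\le MA(\alpha)$ and $d_{\alpha,t}\le d$. Its members are monotone and have the form $ck_t-c'k_{t_\alpha}$ with $c\in[0,M]$ and $c'\in[0,1]$. The next lemma shows that they are almost constant for small $d$, uniformly in the level and for any $H$.

**Lemma 2.2.** *Assume (I). Let $f_m\in\mathcal F(M,d_m)$ with $d_m\to0$. Then $(f_m(y))$ is bounded and $f_m(y)-f_m(y')\to0$ for all $y,y'$ in $J:=\{y\in\operatorname{supp}\mu:\mu[y,\infty)>0\}$. The set $J$ has full measure.*

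**Proof.** By (4) and $f_m(0)=0$, it suffices to prove the convergence for interior points $y_1<y_2$ of $J$. Fix $y_3\in(y_2,b)$ and $\varepsilon>0$ with $(1+\varepsilon)y_2<y_3$. By (I) and lower semicontinuity,

$$\kappa:=\inf_{y_1\le y\le y_2}\min\big\{\mu\big(y/(1+\varepsilon),y\big),\ \mu\big(y,(1+\varepsilon)y\big)\big\}>0.$$

Let $f=f_{\alpha,t}\in\mathcal F(M,d)$, let $R$ be the interval between $t$ and $t_\alpha$, and put $q(r):=\mathbb P(y_1\le r/Z<y_2)$. Then

$$A(\alpha)|f(y_2)-f(y_1)|=\int_Rq(r)\,dr,\qquad\int_R|S(r)-\alpha|\,dr\le d\,A(\alpha).$$

If $0<(1+\varepsilon)r\le t_\alpha$, then $S(t_\alpha-)\ge\alpha$ and conditioning on $Z$ give

$$S(r)-\alpha\ge\mathbb P(r<YZ<(1+\varepsilon)r)\ge\kappa q(r).$$

If $r\ge(1+\varepsilon)t_\alpha$, then likewise

$$\alpha-S(r)\ge\mathbb P(r/(1+\varepsilon)<YZ<r)\ge\kappa q(r).$$

The remaining $r>0$ fill an interval of length at most $2\varepsilon t_\alpha$. On it,

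$$q(r)\le\mathbb P(y_3Z>t_\alpha)\le S(t_\alpha)/\mu[y_3,\infty)\le\alpha/\mu[y_3,\infty).$$

Since $\alpha t_\alpha\le A(\alpha)$, we obtain $|f(y_2)-f(y_1)|\le d/\kappa+2\varepsilon/\mu[y_3,\infty)$. Let $d\to0$ and then $\varepsilon\to0$. □

**Lemma 2.3.** *Let $p$ be admissible. There are constants $K_0$ and $M$ such that, for all $t,y\ge0$,*

$$0<\Lambda(t)\le K_0\pi(t),\qquad e(t)\le K_0\pi(t),\qquad k_t'(y)\le K_0(1+y)^{p-1}, \tag{7}$$

*and such that, whenever $\varepsilon:=\|\nu-\mu\|_{\mathcal K}\le1/(2K_0)$,*

$$\sup_\alpha r_\nu(\alpha)\le\|\nu-\mu\|_{\mathcal F(M,(M+1)\varepsilon)}. \tag{8}$$

**Proof.** By (2), $\Lambda>0$ and $\ell_t(ry)\le Kr^p\ell_t(y)$ for $r\ge1$. Jensen's inequality $\pi(t)\ge\ell_t(\mathbb EY)$ now gives the first bound. The second follows from

$$tS(t)\le2\pi(t/2)=\mathbb E\ell_t(2Y)\le K2^p\pi(t).$$

The third follows from $\ell_t'(y)\le\ell_t(2y+1)/(y+1)$, which holds for either one-sided derivative.

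Now let $\varepsilon\le1/(2K_0)$. Then $|\pi_\nu-\pi|\le\pi/2$. A minimizer $t$ for $A_\nu(\alpha)$ therefore satisfies $\pi(t)\le2A_\nu(\alpha)\le3A(\alpha)$, so $e(t)\le MA(\alpha)$ with $M:=3K_0$. Inequality (6) with $\eta=0$ gives first $d_{\alpha,t}\le(M+1)\varepsilon$ and then (8). □

Let $\mathbb D_\lambda$ be the space of càdlàg functions with $\|V\|_\lambda:=\sup_t|V(t)|(1+|t|)^\lambda<\infty$. Let $\mathbb D_{\lambda,\tilde F}$ be the subspace of those vanishing outside the support of $\tilde F$. We identify $\nu$ with the df $t\mapsto\nu[-t,\infty)$, and regard $\mathcal R$ as a map on those df which differ from $\tilde F$ by an element of $\mathbb D_\lambda$.

**Theorem 2.4** (*Quasi-Hadamard differentiability of $\mathcal R$*). *Suppose that (I) holds and $\delta<\lambda<\infty$. Then $\mathcal R$ takes values in $\ell^\infty(\mathcal G)$ and is quasi-Hadamard differentiable at $\tilde F$ in the sense of [3, Definition 2.1], with the bounded linear derivative*

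$$\dot{\mathcal R}(V)(g)=\int_0^\infty V(-y)\,\psi_g'(y)\,dy.$$

*That is, $h_n^{-1}(\mathcal R(\tilde F+h_nV_n)-1)\to\dot{\mathcal R}(V)$ whenever $0\ne h_n\to0$, $V\in\mathbb D_{\lambda,\tilde F}$, $\|V_n-V\|_\lambda\to0$, and $\tilde F+h_nV_n$ lies in the domain.*

**Proof.** Fix an admissible $p<\lambda$. If $\nu$ corresponds to $\tilde F+W$, then $(\nu-\mu)f=\int W(-y)f'(y)\,dy$ for Lipschitz $f$. So (7) gives $\|\nu-\mu\|_{\mathcal K}\le K\|W\|_\lambda$ and the boundedness of $\dot{\mathcal R}$. Since $r_\nu\ge0$, the function $\mathcal R(\nu)$ is bounded.

By (8), it remains to show that $\int V_n(-y)f_n'(y)\,dy\to0$ for $f_n\in\mathcal F(M,d_n)$ with $d_n\to0$. We have $|f_n'(y)|\le K(1+y)^{p-1}$, so this integral is bounded in modulus by

$$K\|V_n-V\|_\lambda+\|V\|_\lambda\int_J(1+y)^{-\lambda}|f_n'(y)|\,dy.$$

The last integrand has the integrable majorant $K(1+y)^{p-1-\lambda}$. On each compact interval $[y_1,y_2]\subset J$, monotonicity and Lemma 2.2 give $\int_{y_1}^{y_2}|f_n'|=|f_n(y_2)-f_n(y_1)|\to0$. The claim follows. □

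When the index is infinite, any error in the endpoint shows up in some risk measure.

**Lemma 2.5.** *If $\delta=\infty$ and $\nu[0,c]=1$ for some finite $c$, then $\inf_\alpha A_\nu(\alpha)/A(\alpha)\le c/b$. In particular $D_n\ge1-Y_{n:n}/b$, which equals $1$ if $b=\infty$.*

**Proof.** Call the infimum $\kappa$. We may assume $\kappa>0$, and then $c>0$. By (3), for every $y<b$ and $t\ge0$,

$$\ell_t(c)\ge\pi_\nu(t)\ge\kappa\pi(t/\kappa)=\mathbb E\ell_t(\kappa Y)\ge\mu[y,\infty)\,\ell_t(\kappa y).$$

If $r:=\kappa y/c>1$, this gives $\Lambda(\cdot)\le K\Lambda(r\,\cdot)$ and hence $\delta<\infty$. So $\kappa y\le c$ for all $y<b$. □

A class in $L^2(\mu)$ is *pregaussian* if $\mathbb G$ has a tight version on it. We use the following standard facts for classes bounded in $L^1(\mu)$; see [18, Part 2] and [12, Section 3.3].

- Donsker classes are pregaussian. Both properties pass to finite sums, finite unions and symmetric convex hulls. Pregaussianity also passes to $L^2$-closures.
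- A pointwise ordered class with a square integrable envelope is Donsker.
- (Sudakov) A pregaussian class is totally bounded in $L^2(\mu)$, and its covering numbers satisfy $x^2\log N(x)\to0$ as $x\to0$. In particular, its squares are uniformly integrable.

**Theorem 2.6** (*Uniform central limit theorem*). *Suppose that (I) holds. Then the UCLT holds if and only if*

(a) *$\mathcal K$ is pregaussian, and*

(b) *either $\delta<\infty$, or $b<\infty$ and $\omega(x)/x^2\to\infty$ as $x\downarrow0$.*

*In this case $\sup_{g\in\mathcal G}|\sqrt n\,\Delta_n(g)-\mathbb G_n\psi_g|\to0$ in probability, and the limit is the centered Gaussian process $(\mathbb G\psi_g)_{g\in\mathcal G}$.*

**Proof.** *Sufficiency.* By (a) and Lemma A.1, $\mathcal K$ is Donsker. Hence $\{\psi_\alpha\}$ is Donsker and $\varepsilon_n:=\|\mu_n-\mu\|_{\mathcal K}=O_{\mathbb P}(n^{-1/2})$. We must show that $\sup_\alpha r_{\mu_n}(\alpha)=o_{\mathbb P}(n^{-1/2})$.

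Lemma 2.2 and uniform integrability give $\sup_{f\in\mathcal F(M,d)}\operatorname{Var}_\mu f\to0$ as $d\to0$. By asymptotic equicontinuity, for every $M$,

$$\|\mathbb G_n\|_{\mathcal F(M,n^{-1/4})}\to0\quad\text{in probability}. \tag{9}$$

If $\delta<\infty$, then (8) and (9) finish the proof.

Let $\delta=\infty$ and $c:=Y_{n:n}/b$. By (b), $1-c=o_{\mathbb P}(n^{-1/2})$. For the empirical df $E_n$ of a uniform sample with minimum $U_{1:n}$, the ratio $\sup_{U_{1:n}\le u\le1}u/E_n(u)$ is bounded in probability [17, Section 10.3]. By the quantile transformation, for large $M$ and with probability close to one, $\mu(y,\infty)\le M\mu_n(y,\infty)$ for all $y<Y_{n:n}$. On this event $\mu(y/c,\infty)\le M\mu_n(y,\infty)$ for all $y\ge0$, and hence

$$S(s/c)\le MS_{\mu_n}(s),\qquad s\ge0.$$

Given $\alpha$, let $s$ be the smallest point with $S_{\mu_n}(s)\le\alpha$, and put $t:=s/c$. Then $S(t)\le M\alpha$, so $e(t)=A(S(t))\le MA(\alpha)$ by concavity. Moreover,

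$$\alpha t+\pi_{\mu_n}(t)\le(\alpha s+\pi_{\mu_n}(s))/c=A_{\mu_n}(\alpha)/c.$$

Since $A_{\mu_n}\le(1+\varepsilon_n)A$, condition (5) holds with $\eta=(1/c-1)(1+\varepsilon_n)$. This is $o_{\mathbb P}(n^{-1/2})$ and does not depend on $\alpha$. Now (6) gives $d_{\alpha,t}\le\eta+(M+1)\varepsilon_n$, and then (6) and (9) give the claim.

*Necessity of (a).* The variable $\Delta_n(g_1)$ is the relative error of the sample mean. So the converse of the classical central limit theorem gives $\mathbb EY^2<\infty$. The ordered class $\{\ell_t\}$ has envelope $y\,\mathbb EZ$ and is therefore Donsker.

Fix $\alpha$. Every $t$ satisfies $e(t)\le MA(\alpha)$ with $M=A(1)/A(\alpha)$. Apply (6) with $\eta=0$ to an empirical minimizer, and repeat the argument for (9) with the class $\{f_{\alpha,t}:t\ge0\}$. This yields

$$\sqrt n\,\Delta_n(g_\alpha)=\mathbb G_n\psi_\alpha+o_{\mathbb P}(1)\quad\text{for each fixed }\alpha. \tag{10}$$

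So the tight limit is a version of $(\mathbb G\psi_\alpha)$, and $\{\psi_\alpha\}$ is pregaussian. If $S(t)>0$, then $k_t-\psi_{S(t)}$ belongs to $\mathcal F(1,0)$, and is $\mu$-a.e. constant by Lemma 2.2. This proves (a).

*Necessity of (b).* Let $\delta=\infty$. Lemma 2.5 gives $b<\infty$. Suppose that $\omega(x)/x^2\not\to\infty$. By monotonicity, $\omega(n^{-1/2})=O(1/n)$ along a subsequence. Along it, the events $\Omega_n:=\{Y_{n:n}<(1-n^{-1/2})b\}$ have probabilities bounded away from zero. So asymptotic tightness of $\sqrt n\,\Delta_n$ and (10) persist under conditioning on $\Omega_n$.

Given $\Omega_n$, the observations are i.i.d. with a law at total variation distance $O(1/n)$ from $\mu$. Each $\psi_\alpha$ is bounded on $[0,b]$, so the finite-dimensional limits are unchanged. Thus $\sqrt n\,\Delta_n$ has the same limit conditionally on $\Omega_n$. But $\sqrt nD_n>1$ on $\Omega_n$ by Lemma 2.5. By the portmanteau theorem, the limit gives no mass to the open unit ball. This is impossible for a tight centered Gaussian law. □

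**Remark 2.7.** Assumption (I) cannot simply be dropped. If $C\equiv1$, the UCLT implies weak convergence of $\sqrt n(A_{\mu_n}-A)$ in the sup-norm. By the result of [2] quoted in the introduction, the support of $\mu$ is then an interval. ◇

## 3. Examples

We now make condition (a) explicit. The necessary conditions rest on the fact that powers of order at most $\delta$ can be approximated by mixtures of $\mathcal K$. The first half of the proof is a standard argument from O-regular variation, cf. [4, Section 2.6].

**Lemma 3.1.** *Let $\theta\in(1,\infty)$ with $\theta\le\delta$. There are functions $\varphi_j$ with $0\le\varphi_j(y)\le1\vee y^\theta$ and $\varphi_j(y)\to y^\theta$ for all $y\ge0$, such that $\varphi_j/(\theta\mu\varphi_j)=\int k_t\,m_j(dt)$ $\mu$-a.e. for measures $m_j$ of mass at most one.*

**Proof.** Let $I(T):=\int_0^Tt^{\theta-2}\Lambda(t)\,dt$. We claim that $\liminf_{T\to\infty}I(NT)/I(T)=1$ for every $N>1$. Otherwise $I(NT)\ge qI(T)$ for some $N,q>1$ and all $T\ge T_0$. Since $\Lambda$ is nonincreasing, for these $T$

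$$\frac{T^{\theta-1}\Lambda(T)}{\theta-1}\le I(T)\le\frac{I(NT)-I(T)}{q-1}\le KT^{\theta-1}\Lambda(T).$$

Iteration gives $I(yT)\ge y^\varepsilon I(T)/q$ for $y\ge1$, where $\varepsilon:=\log q/\log N$. So (2) holds with $p=\theta-\varepsilon$ for $t\ge T_0$. It extends to $t<T_0$ by monotonicity, because $\Lambda(T_0)>0$. This contradicts $\theta\le\delta$.

We can therefore choose $T_j$ with $I(jT_j)/I(T_j/j)\to1$. Put

$$\varphi_j(y):=\frac1{I(T_j)}\int_0^{T_j}t^{\theta-2}\ell_t(y)\,dt=y^\theta\,\frac{I(T_j/y)}{I(T_j)}.$$

Then $\varphi_j(y)\to y^\theta$. The bound holds because $\varphi_j$ is nondecreasing and is at most $y^\theta$ for $y\ge1$. Finally, $e=tS+\pi$ and $\pi'=-S$ a.e., so integration by parts gives

$$\int_0^{T_j}t^{\theta-2}e(t)\,dt\le\theta\int_0^{T_j}t^{\theta-2}\pi(t)\,dt=\theta I(T_j)\,\mu\varphi_j.$$

As $\ell_t=e(t)k_t$, this is the required bound on the mass. □

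### 3.1. Censoring with finite index

**Theorem 3.2** (*Moment conditions*). *Suppose that (I) holds and $\delta<\infty$.*

(i) *If the UCLT holds, then $\mathbb EY^{2\delta}<\infty$.*

(ii) *If $\mathbb EY^\gamma<\infty$ for some $\gamma>2\delta$, then the UCLT holds.*

(iii) *If $v(t):=t^{\delta-1}\Lambda(t)$ is monotone and bounded away from zero on some interval $[t_0,\infty)$, then the UCLT holds if and only if $\mathbb EY^{2\delta}<\infty$.*

**Proof.** By Theorem 2.6, the UCLT holds exactly when $\mathcal K$ is pregaussian.

(i) The class $\mathcal K$ is bounded in $L^2(\mu)$. For $\delta=1$, use $k_0(y)=y/\mathbb EY$. For $\delta>1$, Lemma 3.1 with $\theta=\delta$ and Minkowski's inequality give, for every $R\ge1$,

$$\|\varphi_j\|_2\le K\mu\varphi_j\le KR^\delta+K\mu(R,\infty)^{1/2}\|\varphi_j\|_2.$$

The norms are finite, and $K$ depends on neither $j$ nor $R$. Taking $R$ large shows that they are bounded. Now apply Fatou's lemma.

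(ii) Choose an admissible $p<\gamma/2$, and let $B$ be a standard Brownian bridge. Since $\int\mu(y,\infty)^{1/2}(1+y)^{p-1}dy<\infty$, the process $y\mapsto B(\mu(y,\infty))$ is a random element of the separable Banach space $L^1((1+y)^{p-1}dy)$. By (7), the process $\mathbb Gk_t=\int B(\mu(y,\infty))k_t'(y)\,dy$ is a bounded linear image of it. So it is tight.

(iii) Let $\mathbb EY^{2\delta}<\infty$. By (7), it suffices to show that $\{\ell_t/\Lambda(t)\}$ is pregaussian. For $t\le t_0$ these functions are bounded multiples of members of the Donsker class $\{\ell_t\}$. For $t>t_0$ they are monotone with values in $[0,1]$ on $[0,1)$, and for $y\ge1$

$$\ell_t(y)/\Lambda(t)=y^\delta\,v(t/y)/v(t).$$

The function $v$ has finite variation on $(0,t_0]$. By the hypothesis, the sup-norm and total variation of $y\mapsto v(t/y)/v(t)$ on $[1,\infty)$ are therefore bounded uniformly in $t>t_0$. So our functions lie in a multiple of the closed symmetric convex hull of the two classes $\{\mathbb 1_{[s,1)}:s<1\}$ and $\{y^\delta\mathbb 1_{[s,\infty)}(y):s\ge1\}$. Both are ordered and have square integrable envelopes. □

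**Example 3.3.** Let $H$ be the beta df with parameters $a>1$ and $a'>0$, as in [3, Example 3.6]. Then $z^{-a}H(z)$ is proportional to $\int_0^1w^{a-1}(1-zw)^{a'-1}dw$. It is thus monotone, with a finite positive limit at $0$. For $t\ge1$,

$$t^{a-1}\Lambda(t)=\int_1^\infty w^{-a}\,(tw)^aH(1/(tw))\,dw,$$

which is again monotone with a finite positive limit. So $\delta=a$, and part (iii) proves (1). For instance, exponential data satisfy the UCLT under every such $H$, whereas $D_n\ge1$ without censoring. ◇

### 3.2. Censoring with infinite index; uncensored data

Here the relevant condition is a test of Chibisov–O'Reilly type (cf. [17, Section 11.5]):

$$b<\infty\quad\text{and}\quad\int_0^1\exp\Big(-c\,\frac{\omega(x)}{x^2}\Big)\frac{dx}x<\infty\quad\text{for all }c>0. \tag{11}$$

**Theorem 3.4** (*Integral test*). *Suppose that (I) holds and $\delta=\infty$. Then (11) implies the UCLT. Conversely, the UCLT implies $b<\infty$, and it implies (11) in each of the following cases:*

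(a) *$C\equiv1$;*

(b) *$\omega(2x)\le K\omega(x)$ for some $K$ and all $x>0$.*

**Proof.** By Theorem 2.6 and scaling, we may assume $b=1$. For $i\ge1$ put $x_i:=2^{-i}$, $\omega_i:=\omega(x_i)$ and $\sigma_i:=x_i/\sqrt{\omega_i}$. By monotonicity of $\omega$, condition (11) is equivalent to

$$\sum_i\exp(-c/\sigma_i^2)<\infty\quad\text{for all }c>0, \tag{12}$$

and condition (b) of Theorem 2.6 is equivalent to $\sigma_i\to0$. Let $e^0$, $k_s^0$ and $\mathcal K^0$ denote $e$, $k_s$ and $\mathcal K$ in the case $C\equiv1$.

*Sufficiency.* Clearly (12) implies $\sigma_i\to0$. We have $\ell_t(y)=\mathbb E[Z(y-t/Z)^+]$ and $e(t)=\mathbb E[Ze^0(t/Z)]$. So $\mathcal K$ lies in the closed convex hull of $\mathcal K^0$, and it suffices to prove tightness of

$$\mathbb Gk_s^0=\frac1{e^0(s)}\int_s^1B(\mu(y,\infty))\,dy,\qquad0\le s<1.$$

On each interval $[0,1-x_j]$ this process is a bounded linear image of $B\in C[0,1]$. If $x_{j+1}<1-s\le x_j$, then $2e^0(s)\ge\mu(s,\infty)\ge\omega_{j+1}$, and therefore

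$$|\mathbb Gk_s^0|\le4\sigma_{j+1}\zeta_j,\qquad\zeta_j:=\sqrt{\omega_{j+1}}\,\sup_u\frac{|B(u)|}{u\vee\omega_{j+1}}.$$

Write $B(u)=W(u)-uW(1)$ with a Brownian motion $W$. Scaling and time inversion give $\mathbb P(\zeta_j>z)\le Ke^{-z^2/K}$ with a universal $K$. By (12) and the Borel–Cantelli lemma, $\sigma_{j+1}\zeta_j\to0$ a.s. So the process is an a.s. uniform limit of tight processes, and is tight.

*Necessity.* Now $\mathcal K$ is pregaussian and $\sigma_i\to0$. Call $i$ *regular* if $\sigma_{i+1}\le2\sigma_i$, that is, if $\omega_{i+1}\ge\omega_i/16$. We construct functions $f_i$ in the closed symmetric convex hull of $\mathcal K$, and constants $m$ and $c_0>0$, such that

$$\|f_i-f_l\|_2\ge c_0\sigma_i\quad\text{if $i$ is regular, }l\ge i+m\text{ and }\sigma_l\ge\sigma_i/2. \tag{13}$$

In case (a), take $f_i:=k^0_{1-x_i}$ and $m=4$. Under the conditions in (13), $\omega_l=x_l^2/\sigma_l^2\le\omega_i/64$. So the interval $[1-x_{i+1},1-x_l)$ has mass at least $\omega_i/32$. On it $f_l=0$ and $f_i\ge x_{i+1}/\omega_i$. This gives (13).

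In case (b), take $f_i(y):=y^\theta/(\theta\,\mathbb EY^\theta)$ with $\theta=2^i$. It lies in the hull by Lemma 3.1 and bounded convergence. We have $\mathbb EY^\theta\ge\omega_i/4$ and $\mathbb EY^{2\theta}\ge\omega_i/16$. Since $y^\theta\le e^{-\theta(1-y)}$, doubling also gives

$$\mathbb EY^\theta\le\omega_i+\sum_{r\ge0}e^{-2^r}\omega(2^{r+1}x_i)\le K\omega_i.$$

Hence $\|f_i\|_2^2\ge\sigma_i^2/K$, while $\mu(f_if_l)\le f_i(1)\,\mu f_l\le4\cdot2^{i-l}\sigma_i^2$. So (13) holds for large $m$.

Let $N_q$ be the number of regular $i$ with $2^{-q-1}<\sigma_i\le2^{-q}$. Keeping every $m$-th of them gives at least $N_q/m$ functions at mutual distances at least $c_02^{-q-1}$. By Sudakov's theorem, $\log^+N_q=o(4^q)$. Thus the series (12), restricted to regular indices, converges.

Since $\sigma_i\to0$, every other index $i$ is followed by a first regular index $i'$, and $\sigma_i\le2^{i-i'}\sigma_{i'}$. The indices attached to a given $i'$ contribute at most

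$$\sum_{r\ge1}\exp(-c4^r/\sigma_{i'}^2)\le K\exp(-c/\sigma_{i'}^2).$$

This proves (12). □

**Example 3.5.** Assume (I), $b<\infty$ and $\delta=\infty$. If $\omega(x)\asymp x^\kappa$ as $x\downarrow0$, the UCLT holds if and only if $\kappa<2$. If $\omega(x)\asymp x^2(\log\log(1/x))^\kappa$, it holds if and only if $\kappa>1$. These answers are the same for all $H$ of infinite index.

For uncensored nondegenerate data, Remark 2.7 removes the assumption on the support: the UCLT holds if and only if the support is a bounded interval and (11) holds. ◇

### 3.3. Dependent data

Theorem 2.4 does not involve the sampling scheme, so it also applies to dependent observations.

**Theorem 3.6.** *Let $(Y_i)$ be strictly stationary and strongly mixing. Suppose that*

(a) *(I) holds, $\tilde F$ is continuous and $\delta<\infty$,*

(b) *the mixing coefficients are $O(n^{-\vartheta})$ for some $\vartheta>1+\sqrt2$,*

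(c) *$\mathbb EY^\gamma<\infty$ for some $\gamma>2\delta\vartheta/(\vartheta-1)$.*

*Then the UCLT holds, with a centered Gaussian limit.*

**Proof.** Choose $\delta<\lambda<\lambda'<\gamma(\vartheta-1)/(2\vartheta)$. By [15, Theorem 2.2], in the form used in the proof of [3, Theorem 3.9], $\sqrt n(\tilde F_n-\tilde F)$ converges in distribution in $\mathbb D_{\lambda'}$ to a continuous centered Gaussian process. The limit vanishes outside the support of $\tilde F$. The continuous elements of $\mathbb D_{\lambda'}$ form a separable subset of $\mathbb D_\lambda$.

Now combine Theorem 2.4 with the modified functional delta method [3, Theorem 4.1]. We use its outer integral form, which is [18, Theorem 3.9.4] applied to $V\mapsto\mathcal R(\tilde F+V)$ at $V=0$. □

## 4. Other estimators

Over a class of bounded data laws, no other estimator can overcome an infinite index.

**Theorem 4.1** (*Dichotomy*). *Let $\mu$ range over all laws on $[1,2]$.*

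(i) *If $\delta<\infty$, then $\sup_\mu\mathbb E_\mu D_n\le K/\sqrt n$, where $K$ depends only on $H$.*

(ii) *If $\delta=\infty$, then for every $n$ and all estimators $\hat\rho_\alpha=\hat\rho_\alpha(Y_1,\dots,Y_n)$,*

$$\sup_\mu\sup_\alpha\ \mathbb P_\mu\Big(\Big|\frac{\hat\rho_\alpha}{\mathrm{AVaR}_\alpha(F)}-1\Big|\ge\frac14\Big)=1.$$

**Proof.** (i) We have $\ell_t(2)\le K\ell_t(1)\le K\pi(t)$. Integration by parts therefore gives $|\pi_{\mu_n}-\pi|\le K\|\tilde F_n-\tilde F\|_\infty\,\pi$. By (3), $D_n\le K\|\tilde F_n-\tilde F\|_\infty$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality.

(ii) Let $\nu$ be the point mass at $1$, and let $\mu$ put masses $1-\varepsilon$ and $\varepsilon$ at $1$ and $2$. By Lemma 2.5 there is an $\alpha$ with $A_\nu(\alpha)/A(\alpha)<3/5$. No number has relative error below $1/4$ for both corresponding risks. So on the sample $(1,\dots,1)$, the estimator fails for one of the two laws. This sample has probability at least $(1-\varepsilon)^n$ under each of them. Let $\varepsilon\to0$. □

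## Appendix. The Donsker property of $\mathcal K$

The next lemma exploits the monotonicity of the functions $k_t$. Its proof follows the weighted approximation method of Csörgő et al. [6]. We use the theorem of Mason and van Zwet [13] in the following form: the uniform empirical processes $\mathbb U_n$ and Brownian bridges $B_n$ can be constructed on one probability space so that

$$\sup_{1/n\le u\le1}u^{-1/4}|\mathbb U_n(u)-B_n(u)|=O_{\mathbb P}(n^{-1/4}). \tag{A.1}$$

**Lemma A.1.** *If $\mathcal K$ is pregaussian, then it is Donsker.*

**Proof.** By (4), $\mathbb G_n$ is a Borel random element of a separable subspace of $\ell^\infty(\mathcal K)$. So we may work on the space of (A.1), and write $Y_i=Q(U_i)$ with uniform $U_i$ and $Q$ nonincreasing and right-continuous.

Let $\phi$ range over the nonincreasing functions $k_t\circ Q$, and let $\Phi$ be their supremum. By uniform integrability, $u\Phi(u)^2\le\sup_\phi\int_0^u\phi^2\to0$, that is,

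$$\Phi(u)=o(u^{-1/2})\quad\text{as }u\downarrow0. \tag{A.2}$$

Put $\phi^u:=\phi\wedge\phi(u)$, and regard $\mathbb G_n$ and $\mathbb G$ as processes for the uniform law. We compare them in three steps.

First, $0\le\phi-\phi^{1/n}\le\Phi\mathbb 1_{(0,1/n]}$. So (A.2) gives

$$\mathbb E\sup_\phi|\mathbb G_n(\phi-\phi^{1/n})|\le2\sqrt n\int_0^{1/n}\Phi\to0.$$

Second, $\mathbb G_n\phi^{1/n}=\int_{(1/n,1)}\mathbb U_n(u-)\,|d\phi|(u)$. Replacing $\mathbb U_n$ by $B_n$ yields a process distributed as $(\mathbb G\phi^{1/n})_\phi$. By (A.1), integration by parts and (A.2), the error is uniformly at most

$$O_{\mathbb P}(n^{-1/4})\Big(n^{-1/4}\Phi(1/n)+\int_{1/n}^1u^{-3/4}\Phi(u)\,du\Big)=o_{\mathbb P}(1).$$

Third, write $\mathbb G\phi=\int\phi\,dB$ with $B(u)=W(u)-uW(1)$. For separable versions,

$$\mathbb G(\phi-\phi^u)=\int_0^u\phi\,dW-W(1)\int_0^u\phi-\phi(u)B(u).$$

By (A.2), the last two terms tend to zero in probability as $u\downarrow0$, uniformly in $\phi$. By pregaussianity, $(\int\phi\,dW)_\phi$ is an integrable element of a separable Banach space. The first term is its conditional expectation given $(W(v))_{v\le u}$. It tends to zero in norm by the reverse martingale theorem and Blumenthal's zero-one law.

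Together, the three steps give $\mathbb G_n\xrightarrow{d}\mathbb G$ in $\ell^\infty(\mathcal K)$. □

## References

[1] S. Asmussen, D.P. Kroese, Improved algorithms for rare event simulation with heavy tails, Advances in Applied Probability 38 (2006) 545–558.

[2] B.K. Beare, T. Kaji, The integrated quantile process under heavy tails, arXiv:2612.17959, 2026.

[3] E. Beutner, H. Zähle, A modified functional delta method and its application to the estimation of risk functionals, Journal of Multivariate Analysis 101 (2010) 2452–2463.

[4] N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, Cambridge University Press, Cambridge, 1987.

[5] L. Breiman, On some limit theorems similar to the arc-sin law, Theory of Probability and its Applications 10 (1965) 323–331.

[6] M. Csörgő, S. Csörgő, L. Horváth, D.M. Mason, Weighted empirical and quantile processes, Annals of Probability 14 (1986) 31–85.

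[7] M. Csörgő, R. Zitikis, Mean residual life processes, Annals of Statistics 24 (1996) 1717–1739.

[8] H. Föllmer, A. Schied, Stochastic Finance, second ed., de Gruyter, Berlin, 2004.

[9] C.M. Goldie, Convergence theorems for empirical Lorenz curves and their inverses, Advances in Applied Probability 9 (1977) 765–791.

[10] H. Hult, J. Svensson, Efficient calculation of risk measures by importance sampling – the heavy tailed case, arXiv:0909.3335, 2009.

[11] V. Krätschmer, A. Schied, H. Zähle, Quasi-Hadamard differentiability of general risk functionals and its application, Statistics & Risk Modeling 32 (2015) 25–47.

[12] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[13] D.M. Mason, W.R. van Zwet, A refinement of the KMT inequality for the uniform empirical process, Annals of Probability 15 (1987) 871–884.

[14] R.T. Rockafellar, S. Uryasev, Conditional value-at-risk for general loss distributions, Journal of Banking & Finance 26 (2002) 1443–1471.

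[15] Q.-M. Shao, H. Yu, Weak convergence for weighted empirical processes of dependent sequences, Annals of Probability 24 (1996) 2098–2127.

[16] A. Shapiro, Asymptotic analysis of stochastic programs, Annals of Operations Research 30 (1991) 169–186.

[17] G.R. Shorack, J.A. Wellner, Empirical Processes with Applications to Statistics, Wiley, New York, 1986.

[18] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[19] Y. Vardi, Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation, Biometrika 76 (1989) 751–761.

[20] H. Zähle, Rates of almost sure convergence of plug-in estimates for distortion risk measures, Metrika 74 (2011) 267–285.
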